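# Tight Worst-Case Storage Bounds for Rényi-Private Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Private prediction lets a language model be fine-tuned without noise. Protocols such as PMixED pay for this by storing an ensemble and by answering a limited number of queries. We determine how much can be gained by compressing the ensemble, or by storing more.

Suppose that a learner turns $m$ records into a $d$-bit adapter, that there are $n=Nm$ records with $N\ge4$, and that the server keeps $kd$ bits computed from the data in any way. We ask only that it usually output a token on which all models trained on $m$ of the records agree. Consider a fixed vocabulary and $(\alpha,\epsilon)$-Rényi differential privacy with $2\le\alpha\le\infty$ and $\epsilon\ge1$. Up to constant factors, the number of queries that can be guaranteed for every learner is
$$\nu\Big(1+\frac{\nu}{\alpha}\Big)\Big(\epsilon+\ln\Big(1+\frac Nk\Big)\Big),\qquad \nu=\min\Big\{n,\;N\ln\Big(1+\frac kN\Big)\Big\}.$$
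The impossibility half uses a specially constructed learner and requires $d$ to exceed a constant multiple of the number of queries plus $m\ln N$. It makes no computational assumptions. For fixed finite $\alpha$ and fixed $\epsilon$, PMixED's storage $k=N$ is therefore a turning point. Below it the worst-case budget falls almost quadratically, and above it the budget grows at most polylogarithmically.

## 1 Introduction

A language model served through an API reveals only its answers. PMixED (Flemings et al., 2024) exploits this to obtain differential privacy (DP) without private training. It splits a private corpus into $N$ shards, fine-tunes one adapter on each, and answers a query by sampling from a mixture of their predictions and those of a public model.

Its authors name three costs among their limitations. Every model needs enough data, the ensemble must be kept in memory, and prediction stops after $T$ queries. It is natural to try to trade these costs against each other. A server could merge the adapters or distill them into one model. It could also train many more adapters on overlapping subsets and compress those. The stored object is never released, so it need not be private, and any computation may be used to produce it.

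We find the best worst-case query budget available to all such methods. Let each adapter have $d$ bits and require $m$ records. Let there be $n=Nm$ records, and let the server keep $kd$ bits. Throughout, $N\ge4$, $m\ge1$ and $k\ge1$ are integers, and the Rényi DP parameters satisfy $\alpha\in[2,\infty]$ and $\epsilon\ge1$. Define
$$\nu=\min\{n,\,N\ln(1+k/N)\},\qquad \Lambda=\epsilon+\ln(1+N/k),\qquad F=\nu\,(1+\nu/\alpha)\,\Lambda. \tag{1}$$
We call a protocol *faithful* if it outputs a token with probability at least $3/4$ whenever every model trained on $m$ of the records predicts that token with certainty. Without privacy, one adapter is faithful for any number of queries. With privacy, a fixed vocabulary and sufficiently large adapters, the worst-case budget is $\Theta(F)$. Table 1 shows the regimes.

| Storage, in adapters | Fixed finite $\alpha$ | Pure DP ($\alpha=\infty$) |
|---|---|---|
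| $1\le k\le N$ | $k^2\ln(2N/k)$ | $k\ln(2N/k)$ |
| $k=N$, as in PMixED | $N^2$ | $N$ |
| $N\le k\le Ne^m$ | $N^2\ln^2(2k/N)$ | $N\ln(2k/N)$ |
| $k\ge Ne^m$ | $n^2$ | $n$ |

*Table 1: Order of the optimal worst-case query budget of faithful protocols, for fixed $\epsilon\ge1$, a fixed vocabulary, and $d$ at least a large constant times $F+m\ln N$.*

Our contributions are as follows. (1) For every learner over a vocabulary $V$, we give a faithful private protocol that answers any $T\le F/(160|V|)^2$ queries (Theorem 5.1). (2) For $d\ge16(T+\log_2\binom nm)$, we construct a two-token learner for which every faithful private protocol has $T=O(F)$. This is our main result (Theorem 6.1). (3) For the same learner, $(\epsilon,\delta)$-DP with $\delta\le10^{-5}n^{-2}$ forces $T=O(\nu^2\Lambda)$. (4) With somewhat larger adapters, these limits persist when accuracy is required only for i.i.d. records and queries fixed before the sample is drawn (Corollary 6.1).

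## 2 Related Works

Sample-and-aggregate (Nissim et al., 2007) answers roughly $N^2$ queries from $N$ models (Dwork and Feldman, 2018; Bassily et al., 2018). Work on language models has refined the aggregation step (Ginart et al., 2022; Cohen et al., 2023; Flemings et al., 2024; Vinod et al., 2025). Much larger budgets are possible under structural assumptions such as bounded VC dimension (Yan, 2026). Like PMixED, we treat arbitrary learners.

The closest lower bound is due to Dinur et al. (2023), whose storage model we use. Under a cryptographic assumption, they show that efficient private algorithms need $\tilde\Omega(\sqrt T)$ space to release $T$ encrypted averages. This corresponds to $m=1$ in the first row of Table 1, up to logarithmic factors. We borrow their plan of combining encrypted fingerprinting codes (Tardos, 2003; Ullman, 2013; Bun et al., 2014) with keys that resist compression. Lemma 6.1 is an information-theoretic version of their compression step. Our bound adds the tight dependence on $N$, $\alpha$ and $\epsilon$, and the regime $k>N$, where data is scarce and storage must grow exponentially. Epasto et al. (2026) prove unconditional space bounds for a different class of problems, user-level streaming statistics.

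The closest work on overlapping subsets is by Steinke and Steinke (2026), who build on Fang et al. (2022) and Linder et al. (2025). They release a single statistic using covering designs and hitting numbers, and our protocol adapts their method. Their lower bound counts calls to a black box. It does not constrain a server that trains all $\binom nm$ models and then compresses them, whereas ours does. Afzali et al. (2026) study private black-box evaluation of vector-valued functions.

The new steps in our proof are a reduction from overlapping models to individual records (Lemma 6.2) and a tracing inequality that charges each record according to how likely it is to be used (Lemma 6.4).

## 3 Preliminaries

### 3.1 Next-Token Prediction Task

A dataset $D$ consists of $n$ records, each of which is one unit of privacy. A deleted record is written $\bot$. A *learner* maps any $m$ records, possibly including $\bot$, to an adapter in $\{0,1\}^d$. A public base model turns an adapter and a context $x$ into a distribution on a finite vocabulary $V$ with $|V|\ge2$.

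Let $\mathcal B$ be the family of $m$-subsets of $[n]$, and let $M=|\mathcal B|$. For $B\in\mathcal B$, let $p_B(\cdot\mid x)$ be the prediction of the model trained on the records in $B$. PMixED's shard-level privacy is the case $m=1$, with a whole shard as one record.

### 3.2 Differential Privacy

The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(P/Q)^\alpha$, extended to $\alpha=\infty$ by continuity. Put $\theta=\alpha/(\alpha-1)\in[1,2]$, with $\theta=1$ when $\alpha=\infty$.

**Definition 3.1** (Mironov, 2017; Dwork and Feldman, 2018). Two datasets are neighbors if one arises from the other by replacing a record with $\bot$. A protocol is $(\alpha,\epsilon)$-RDP if, against every adversary making $T$ adaptive queries, its transcript laws $P,Q$ on neighbors satisfy $D_\alpha(P\|Q)\le\epsilon$. It is $(\epsilon,\delta)$-DP if instead $P(\mathcal E)\le e^\epsilon Q(\mathcal E)+\delta$ for all events $\mathcal E$.

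Appendix A states the standard properties that we use.

### 3.3 Private Prediction with Bounded Storage

**Definition 3.2.** A protocol *stores $kd$ bits* if it has the following form. It draws secret randomness $R$ independently of the data. In Phase I it computes $S=S(D,R)\in\{0,1\}^{kd}$. In Phase II it answers each context $x_t$ with a token $y_t$ computed from $S$, $R$ and $x_1,\dots,x_t$.

Running time, working memory and the length of $R$ are unrestricted. The protocol may be tailored to the learner.

**Definition 3.3.** A protocol is *faithful* if the following holds for every dataset without deletions, every fixed sequence $x_1,\dots,x_T$, and all $t$ and $y$. If $p_B(y\mid x_t)=1$ for all $B\in\mathcal B$, then $\Pr[y_t=y]\ge3/4$.

## 4 Hitting-Set Mixing: A Protocol for Any Storage Budget

We first choose the subsets to train on, and then describe how their predictions are combined.

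### 4.1 Fine-tuning the Ensemble

The *hitting number* $\tau(\mathcal F)$ of a family $\mathcal F\subseteq\mathcal B$ is the smallest size of a subset of $[n]$ that meets every member. The empty family has hitting number $0$.

**Lemma 4.1.** There is a family $\mathcal F\subseteq\mathcal B$ with $|\mathcal F|\le k$ and $\tau(\mathcal F)\ge\nu/10$. If $k\le N$, any $k$ of $N$ disjoint shards form such a family.

*Proof.* For $k\le N$, we have $\tau(\mathcal F)=k\ge\nu$.

For $k>N$, let $h=\min\{m,\lfloor\log_4(4k/N)\rfloor\}\ge1$. Take $\lfloor N/4\rfloor$ disjoint blocks of $4m$ records. Each block has room for $2h$ disjoint cells of size $\lceil m/h\rceil$. For every choice of $h$ cells in one block, put an $m$-subset of their union in $\mathcal F$. Then $|\mathcal F|\le(N/4)4^h\le k$.

Any $h$ records in a block miss at least $h$ of its cells, and hence miss one of its subsets. Therefore
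$$\tau(\mathcal F)\ge\lfloor N/4\rfloor(h+1)\ge\frac N7\min\Big\{m,\frac{\ln(1+k/N)}{\ln4}\Big\}\ge\frac\nu{10}.\qquad\square$$

### 4.2 Prediction Protocol

> **Algorithm 1: Hitting-Set Mixing**
>
> **Phase I.** If $k\le N$, let $\mathcal F$ be a secret, uniformly random set of $k$ of the $N$ shards. Otherwise take $\mathcal F$ from Lemma 4.1. Store the adapter of every $B\in\mathcal F$, and let $\tau=\tau(\mathcal F)$.
>
> **Phase II.** On context $x$, compute for every $y\in V$
> $$\tau_y=\int_0^1\tau\big(\{B\in\mathcal F:p_B(y\mid x)>v\}\big)\,dv.$$
> Output $y$ with probability proportional to $\tau_y+\tau/(4|V|)$.

For disjoint shards, $\tau_y=\sum_{B\in\mathcal F}p_B(y\mid x)$. The algorithm is then PMixED's mixture with a uniform public model and fixed mixing weight $4/5$.

For any family, if all stored models predict the same distribution $p$, then $\tau_y=\tau p(y)$. The output law is then $\frac45p+\frac15\mathrm{Unif}(V)$, so the algorithm is faithful.

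## 5 Privacy Analysis

We analyze a fixed family first and then account for its random choice. We do not use the privacy theorem of Flemings et al. (2024), for the reason given in Appendix B.

**Lemma 5.1.** Fix $\mathcal F$. Changing one record changes the transcript law by Rényi divergence at most
$$\epsilon'=\frac{64|V|^2T}{\tau(1+\tau/\alpha)}.$$
If $\mathcal F$ is disjoint, the same holds when one stored model is replaced by any other model.

*Proof.* Changing record $i$ affects only sets that contain $i$, and $i$ hits all of them. So every hitting number in Phase II, and hence every $\tau_y$, changes by at most $1$. Replacing one model of a disjoint family also changes each $\tau_y$ by at most $1$.

Each sampling weight, and their sum, therefore changes by a factor of at most $1+4|V|/\tau$. One answer is pure $\epsilon_0$-DP with $\epsilon_0=8|V|/\tau$. By Theorems A.2 and A.3, the total divergence is at most $T\min\{\epsilon_0,\alpha\epsilon_0^2/2\}\le\epsilon'$. $\square$

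**Theorem 5.1.** Let $N\ge4$, $\alpha\in[2,\infty]$ and $\epsilon\ge1$. For every learner and every $T\le F/(160|V|)^2$, Algorithm 1 is faithful, stores $kd$ bits, and is $(\alpha,\epsilon)$-RDP.

*Proof.* Only privacy remains. Since $\tau\ge\nu/10$, we have $\epsilon'\le\Lambda/4$. If $\Lambda\le4\epsilon$, Lemma 5.1 and quasi-convexity (Theorem A.4) finish the proof.

Otherwise $\Lambda>4$ and $\ln(1+N/k)>3\Lambda/4$. Thus $k<N$, and the sampling rate $\gamma=k/N$ is at most $2e^{-3\Lambda/4}$. Split the two transcript laws according to whether the changed shard is stored:
$$P=(1-\gamma)P_0+\gamma P_1,\qquad Q=(1-\gamma)P_0+\gamma Q_1.$$
Lemma 5.1 and quasi-convexity give $D_\alpha(P_1\|Q_1)\le\epsilon'$. They also give $D_\alpha(P_1\|P_0)\le\epsilon'$, by exchanging the changed shard for a uniformly random unstored shard. Hence $D_\alpha(P_1\|Q)\le\epsilon'$.

Since $P\le Q+\gamma P_1$, Minkowski's inequality yields
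$$D_\alpha(P\|Q)=\theta\ln\|P/Q\|_{L^\alpha(Q)}\le2\ln(1+\gamma e^{\epsilon'})\le4e^{-\Lambda/2}<1\le\epsilon.\qquad\square$$

For a large vocabulary one can instead use the weights $(4|V|)^{\tau_y/\tau}$. A unanimous token still has probability at least $4/5$, and one answer is pure $(2\ln(4|V|)/\tau)$-DP. The theorem then holds with $\log_2|V|$ in place of $|V|$.

## 6 A Matching Lower Bound

**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $N\ge4$, $\epsilon\ge1$ and $d\ge16(T+\log_2M)$. There is a learner with $V=\{0,1\}$ such that every faithful protocol that stores $kd$ bits and answers $T$ queries satisfies:

- **(a)** if it is $(\alpha,\epsilon)$-RDP with $\alpha\in[2,\infty]$, then $T\le CF$;
- **(b)** if it is $(\epsilon,\delta)$-DP with $\delta\le10^{-5}n^{-2}$, then $T\le C\nu^2\Lambda$.

The proof has three steps. Storing $kd$ bits turns out to be no more useful than storing about $k$ of our models. We then choose queries on which these models copy the votes of about $\nu$ records. Finally, we trace those records.

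### 6.1 The Hard Learner

Let $\ell=\lceil3d/4\rceil$. Record $i$ consists of its index and one *share* $\sigma_{i,B}\in\{0,1\}^\ell$ for every $B\in\mathcal B$ containing $i$. Given $m$ records whose distinct indices form $B$, the learner outputs $B$ and the *key*
$$\kappa_B=\bigoplus_{i\in B}\sigma_{i,B}=(z_B,v_B)\in\{0,1\}^T\times\{0,1\}^{\ell-T}.$$
This fits in $d$ bits. On all other inputs it outputs a fixed adapter.

A context has the form $x_t=(t,r_t,u_t)$, with $r_{t,B}\in\{0,1\}^{\ell-T}$ and $u_{t,B}\in\{0,1\}$ for each $B$. Model $B$ predicts the token $u_{t,B}\oplus\phi_{t,B}$ with certainty, where the *pad* is
$$\phi_{t,B}=z_{B,t}\oplus\langle v_B,r_{t,B}\rangle$$
and the inner product is taken modulo $2$.

For a table of votes $c=(c_B)_{B\in\mathcal B}$ with $c_B\in\{0,1\}^T$, *experiment $c$* is the following. Draw all shares and $r=(r_t)_{t\le T}$ independently and uniformly. Set $u_{t,B}=c_{B,t}\oplus\phi_{t,B}$. Run the protocol on this dataset and on $x_1,\dots,x_T$. By construction, model $B$ predicts $c_{B,t}$ on $x_t$.

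Put $\eta=(M2^{T-\ell/2})^{1/2}$. Since $\ell\ge12(T+\log_2M)$ and $M\ge4$,
$$\eta\le(2^TM)^{-5/2}\le\min\{e^{-T},\,1/100\}. \tag{2}$$

### 6.2 From Bits to Models

**Lemma 6.1.** There are a random variable $\omega$, a family $\mathcal I=\mathcal I(\omega)\subseteq\mathcal B$ with $\mathbb E|\mathcal I|\le3k$, and a function $\Phi$, none depending on $c$, with the following property. For every $c$, the answers in experiment $c$ are within total variation distance $\eta$ of $\Phi(\omega,(c_B)_{B\in\mathcal I})$.

*Proof.* The key vector $K=(\kappa_B)_B$ has the uniform law $U$. Let $\mu$ be its posterior given $(S,R)$. Measuring information in bits,
$$\mathbb E\,\mathrm{KL}(\mu\|U)=\mathrm I(K;S\mid R)\le kd. \tag{3}$$

We use the density-restoring partition of Göös et al. (2017). Start from $X_1=\operatorname{supp}\mu$. While $X_i$ is nonempty, choose an inclusion-maximal $\mathcal I_i\subseteq\mathcal B$ for which some value $s_i$ satisfies
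$$\mu(K_{\mathcal I_i}=s_i\mid X_i)\ge2^{-\ell|\mathcal I_i|/2}.$$
The empty family always qualifies. Set $C_i=X_i\cap\{K_{\mathcal I_i}=s_i\}$ and $X_{i+1}=X_i\setminus C_i$. Maximality gives
$$\mu(K_{\mathcal A}=s\mid C_i)\le2^{-\ell|\mathcal A|/2}\qquad\text{for all }\mathcal A\subseteq\mathcal B\setminus\mathcal I_i\text{ and all }s. \tag{4}$$

We have $\mu(C_i)\ge\mu(X_i)2^{-\ell|\mathcal I_i|/2}$ and $U(C_i)\le2^{-\ell|\mathcal I_i|}$. By the log-sum inequality,
$$\mathrm{KL}(\mu\|U)\ge\sum_i\mu(C_i)\Big(\frac\ell2|\mathcal I_i|-\log_2\frac1{\mu(X_i)}\Big)\ge\frac\ell2\sum_i\mu(C_i)|\mathcal I_i|-2.$$
The last step uses $\mu(C_i)=\mu(X_i)-\mu(X_{i+1})$ and $\int_0^1\log_2(1/x)\,dx<2$. Let $\mathcal I$ be the family attached to the cell containing $K$. By (3) and $d\ge48$, we get $\mathbb E|\mathcal I|\le2(kd+2)/\ell\le3k$.

Now condition on $S$, $R$ and the cell. The variable $r$ remains uniform and independent of $K$. Let $f=M-|\mathcal I|$, and let $K'$ be a conditionally independent copy of $K$. If $\kappa_B\ne\kappa'_B$, their $T$ pads all agree with probability at most $2^{-T}$ over $r$, independently for different $B$. Thus, by (4),
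$$2^{fT}\Pr[\text{all pads outside }\mathcal I\text{ agree}]\le\sum_{\mathcal A\subseteq\mathcal B\setminus\mathcal I}2^{T|\mathcal A|}\Pr[K_{\mathcal A}=K'_{\mathcal A}]\le(1+2^{T-\ell/2})^M\le1+2\eta^2.$$
The left side is one plus the average over $r$ of the $\chi^2$-divergence of these pads from uniform. Jointly with $r$, they are therefore within total variation distance $\eta$ of independent uniform bits.

Let $\omega$ consist of $S$, $R$, the cell, $r$, and fresh uniform bits. For $B\in\mathcal I$ the cell determines $\kappa_B$, so $\Phi$ can compute $u_{t,B}$ from $c_B$. For $B\notin\mathcal I$ it uses the fresh bits as $u_{t,B}$. It then runs Phase II. $\square$

Storage enters the proof only through (3). The theorem therefore also covers arbitrarily long $S$ with $\mathrm I(D;S\mid R)\le kd$ under this distribution of datasets.

### 6.3 From Models to Records

Draw a uniformly random ordering of the records, independently of everything else. The *owner* $o(B)\in[n]$ is the rank of the first record in $B$, as in min-wise hashing (Broder, 1997).

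Given codewords $a=(a_1,\dots,a_n)$ with $a_j\in\{0,1\}^T$, run the experiment with $c_B=a_{o(B)}$. Let $W_a$ be the law of the answers, including the randomness of the ordering. For $E\subseteq[n]$, let $W_a^E$ be the law when the records with ranks in $E$ are deleted before Phase I. The contexts are still built from all the shares. Define
$$w_j=\min\{1,\,9(k/N)e^{-j/N}\},\qquad \xi_j=\epsilon+\ln(2/w_j),\qquad \bar w=\sum_{j=1}^nw_j,\qquad H=\sum_{j=1}^nw_j\xi_j.$$

**Lemma 6.2.** We have $1\le\bar w\le18\nu$ and $\bar w\le H\le72\nu\Lambda$. Moreover:

- **(P1)** If $a_1,\dots,a_n$ are i.i.d. from a law whose $t$-th bit always equals $y$, then $\mathbb E_aW_a(y_t=y)\ge2/3$.
- **(P2)** $W_a^E$ does not depend on $(a_j)_{j\in E}$. Under $(\alpha,\epsilon)$-RDP, every event satisfies $W_a(\mathcal E)\le e^{|E|\epsilon}\,W_a^E(\mathcal E)^{\theta^{-|E|}}$. Under $(\epsilon,\delta)$-DP, it satisfies $W_a(\mathcal E)\le e^\epsilon W_a^{\{j\}}(\mathcal E)+\delta$ for every $j$.
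- **(P3)** There are a random $\omega$, a set $I=I(\omega)\subseteq[n]$ with $\Pr[j\in I]\le w_j$, and a function $\Psi$, such that $\Psi(\omega,a_I)$ is within total variation distance $\eta$ of $W_a$ for every $a$.

*Proof.* In (P1) all models predict $y$ on $x_t$, so faithfulness applies.

For (P2), fix the ordering. If $o(B)\in E$, then one share of $\kappa_B$ is absent from the surviving records and enters no other key. The bits $(u_{t,B})_t$ of all such sets are therefore jointly uniform, whatever their votes. They are also independent of the surviving records, of $r$, and of the remaining bits of $u$. This proves the first claim.

Once the shares, $r$ and the ordering are fixed, the queries form a fixed sequence. Applying Theorem A.1 once per deletion gives the RDP inequality conditionally, and Jensen's inequality preserves it on averaging. The approximate DP inequality averages directly.

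For (P3), add the ordering to the variable $\omega$ of Lemma 6.1 and put $I=\{o(B):B\in\mathcal I\}$. The ordering is independent of $\mathcal I$. For a fixed $B$ and $j\le n-m+1$,
$$\Pr[o(B)=j]\le\frac1N\Big(1-\frac{j-1}{n-1}\Big)^{m-1}\le\frac1Ne^{-(j-1)(m-1)/n}\le\frac eNe^{-j/N},$$
because $(j-1)(m-1)\ge jm-n$. For larger $j$ the probability is zero. A union bound and $\mathbb E|\mathcal I|\le3k$ give $\Pr[j\in I]\le w_j$.

It remains to estimate the sums. The first $N$ weights are each at least $1/N$, so $\bar w\ge1$. Also $\bar w\le n$, and $\bar w\le H$ because $\xi_j\ge1$. Using $\min\{1,s\}\le2s/(1+s)$ and comparing with an integral,
$$\bar w\le2N\ln(1+9k/N)\le18N\ln(1+k/N).$$

If $k\le N$, then $\nu\ge k/2$ and $\ln(1/w_j)\le\ln(N/k)+j/N$. Since $\sum_j(j/N)e^{-j/N}\le\sum_je^{-j/(2N)}\le2N$,
$$\sum_jw_j\ln(1/w_j)\le\bar w\ln(N/k)+36\nu.$$

If $k>N$, then $\nu\ge N/2$. The terms with $w_j=1$ vanish. The others are at most $\sqrt{w_j}<1$, and these bounds decay geometrically with ratio $e^{-1/(2N)}$. Their sum is at most $1+2N\le6\nu$.

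In both cases $H\le\bar w(\Lambda+\ln2)+36\nu\le72\nu\Lambda$. $\square$

### 6.4 Tracing the Records

We use the code of Tardos (2003), and prove the form that we need. For an integer $q\ge1$, put $\zeta=1/(50q)$ and $\lambda=1/(26q)$. Draw $\rho_1,\dots,\rho_T$ independently with density proportional to $(s(1-s))^{-1/2}$ on $[\zeta,1-\zeta]$. Given $\rho$, draw finitely many codewords $b_g$ with independent bits $b_{g,t}\sim\mathrm{Ber}(\rho_t)$. The *score* of $g$ on $Y\in\{0,1\}^T$ is
$$L_g(Y)=\lambda\sum_{t=1}^TY_t\frac{b_{g,t}-\rho_t}{\sqrt{\rho_t(1-\rho_t)}}-\lambda^2T.$$

**Lemma 6.3.**

**(i)** Always $L_g\le T$. If $Y$ is independent of $b_g$ given $\rho$, then $\Pr[L_g(Y)>x]\le e^{-x}$.

**(ii)** Suppose that coins independent of $(\rho,b)$ select a set $\Gamma$ of at most $q$ indices, and that $Y$ is a function of these coins and of $(b_g)_{g\in\Gamma}$. For $s\in[0,1]$, let $f_t(s)$ be the mean of $Y_t$ when column $t$ is drawn with bias $s$ and the other columns are drawn as above. If $f_t(1)-f_t(0)\ge0.29$ for all $t$, then
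$$\mathbb E\sum_{g\in\Gamma}L_g(Y)\ge\frac T{676q}.$$

*Proof.* Given $\rho$, each normalized bit has mean $0$, variance $1$, and magnitude at most $\zeta^{-1/2}\le1/\lambda$. This gives $L_g\le T$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\mathbb Ee^{L_g(Y)}\le1$ under the independence assumption. Markov's inequality proves (i).

For (ii), differentiating the polynomial $f_t$ gives
$$\mathbb E\Big[Y_t\sum_g(b_{g,t}-s)\,\Big|\,\rho_t=s\Big]=s(1-s)f_t'(s).$$
Indices outside $\Gamma$ contribute zero in expectation. The density of $\rho_t$ has a normalizing constant $Z\le\pi$, and so
$$\mathbb E\sum_{g\in\Gamma}Y_t\frac{b_{g,t}-\rho_t}{\sqrt{\rho_t(1-\rho_t)}}=\frac{f_t(1-\zeta)-f_t(\zeta)}Z\ge\frac{0.29-2q\zeta}\pi\ge\frac1{13}.$$
Here we used that $Y$ reads at most $q$ bits of column $t$, so moving the bias by $\zeta$ moves $f_t$ by at most $q\zeta$. The expected total score is at least $\lambda T/13-q\lambda^2T=T/(676q)$. $\square$

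To capture the dependence on $\alpha$, we give many records the same codeword, following Steinke and Ullman (2015). These groups can be far too large for group privacy. We apply group privacy only to the members that the protocol reads, and then sum over the possible sets of such members with weights $w_j$.

**Lemma 6.4.** Properties (P1)–(P3) imply $T=O((1+\bar w/\alpha)H)$ under $(\alpha,\epsilon)$-RDP. They imply $T=O(\bar wH)$ under $(\epsilon,\delta)$-DP with $\delta\le10^{-5}n^{-2}$.

*Proof.* Let $J=\lceil50\bar w\rceil$ and $G=\{|I|\le J\}$, so that $\Pr[G^c]\le1/50$. Define $Y=\Psi(\omega,a_I)$ on $G$, and $Y=0$ otherwise.

**Rényi DP.** Let $q=\max\{1,\lceil J/\alpha\rceil\}$, and draw codewords $b_1,\dots,b_q$ as above. Independently draw uniform colors $\chi(1),\dots,\chi(n)\in[q]$, and set $a_j=b_{\chi(j)}$. All of this is independent of $\omega$.

Given the codewords, the $a_j$ are i.i.d. So (P1), (P3) and (2) give
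$$f_t(1)-f_t(0)\ge\tfrac13-2\eta-\tfrac1{50}\ge0.29.$$
Lemma 6.3(ii), with coins $(\omega,\chi)$ and $\Gamma=[q]$, yields
$$\sum_{g=1}^q\mathbb EL_g(Y)\ge\frac T{676q}. \tag{5}$$

We now bound each score from above. Let $E_g=I\cap\chi^{-1}(g)$. Fix $\chi$ and a set $E\subseteq\chi^{-1}(g)$. Form $a'$ from $a$ by replacing the codewords at $\chi^{-1}(g)\setminus E$ with zeros. On $G\cap\{E_g=E\}$ we have $Y=\Psi(\omega,a'_I)$. In $a'$, the codeword $b_g$ is assigned only to positions in $E$, so $W_{a'}^E$ does not depend on it.

Apply in turn (P3), (P2) with Jensen's inequality, and Lemma 6.3(i). For $0\le x<T$,
$$\begin{aligned}
\Pr[G,\,E_g=E,\,L_g(Y)>x\mid\chi]
&\le\eta+\mathbb E_{\rho,b}\,W_{a'}(L_g>x)\\
&\le\eta+e^{|E|\epsilon}\big(\mathbb E_{\rho,b}\,W_{a'}^E(L_g>x)\big)^{\theta^{-|E|}}\\
&\le2\exp\big(|E|\epsilon-x\theta^{-|E|}\big).
\end{aligned}\tag{6}$$
The last step absorbs $\eta\le e^{-T}$. For $x\ge T$ the left side is zero, so the final bound holds for all $x\ge0$.

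Choose the threshold
$$x_E=\theta^{|E|}\Big(\frac{\bar w}q+\sum_{j\in E}\xi_j\Big).$$
The integral of the final bound in (6) over $x\ge x_E$ is
$$2\theta^{|E|}e^{-\bar w/q}\prod_{j\in E}\frac{w_j}2\le2e^{-\bar w/q}\prod_{j\in E}w_j.$$
Summing over $E\subseteq\chi^{-1}(g)$ and averaging over $\chi$ gives at most $2e^{-\bar w/q}\prod_j(1+w_j/q)\le2$. Outside $G$ the score is negative. Hence
$$\mathbb EL_g(Y)\le2+\mathbb E[\mathbf 1_G\,x_{E_g}].$$

Given $\omega$ in $G$, each element of $I$ lies in $E_g$ independently with probability $1/q$. The choice of $q$ ensures $J(\theta-1)/q\le2$. Therefore
$$\mathbb E[\theta^{|E_g|}\mid\omega]\le\Big(1+\frac{\theta-1}q\Big)^J\le e^2,\qquad \mathbb E[\theta^{|E_g|}\mathbf 1_{j\in E_g}\mid\omega]\le\frac{2e^2}q\mathbf 1_{j\in I}.$$
It follows that $\mathbb E[\mathbf 1_Gx_{E_g}]\le e^2(\bar w+2H)/q\le23H/q$. Since $q\le J\le51H$, (5) gives
$$\frac T{676q}\le2q+23H\le125H.$$
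Finally $q\le1+51\bar w/\alpha$, which proves the first claim.

**Approximate DP.** Take $q=J$, draw $n$ codewords, and set $a_j=b_j$. Let $\Gamma=I$ on $G$, and $\Gamma=\varnothing$ otherwise. Given $\rho$, the $a_j$ are i.i.d., so Lemma 6.3(ii) applies as before.

By (P3), (P2) and Lemma 6.3(i), for $0\le x<T$,
$$\Pr[j\in\Gamma,\,L_j(Y)>x]\le2e^{\epsilon-x}+\delta.$$
Integrating above $\xi_j$ gives $\mathbb E[\mathbf 1_{j\in\Gamma}L_j(Y)]\le w_j\xi_j+w_j+\delta T$. Summing over $j$,
$$\frac T{676J}\le2H+n\delta T.$$
Since $J\le50n$, the assumption on $\delta$ gives $n\delta\le1/(1352J)$. Thus $T\le2704JH=O(\bar wH)$. $\square$

*Proof of Theorem 6.1.* Insert $\bar w\le18\nu$ and $H\le72\nu\Lambda$ from Lemma 6.2 into Lemma 6.4. $\square$

### 6.5 Independent Data and Queries

The hard queries above depend on the dataset. The bound survives when accuracy is demanded only on queries that do not.

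For $\beta\in(0,1)$, call a protocol *$\beta$-accurate* if the following holds for every record distribution $\mathcal D$, every fixed $x_1,\dots,x_T$, and all $t$ and $y$. Suppose that with probability at least $1-\beta$, the model trained on $m$ i.i.d. records from $\mathcal D$ predicts $y$ on $x_t$ with certainty. Then the protocol, given $n$ i.i.d. records from $\mathcal D$, has $\Pr[y_t=y]\ge3/4$. By a union bound, Algorithm 1 is $\beta$-accurate for $\beta\le1/(20k)$.

**Corollary 6.1.** Let $n'=\lceil12n^2/\beta\rceil$. If $d\ge16(T+\log_2\binom{n'}m)$, then Theorem 6.1 holds with "$\beta$-accurate" in place of "faithful".

*Proof.* Build the learner of Section 6.1 on the index set $[n']$, and let $\mathcal P'$ be a $\beta$-accurate private protocol for it. We derive a protocol $\mathcal P$ for the instance on $[n]$.

The protocol $\mathcal P$ relabels records by a uniformly random injection $[n]\to[n']$. For every $m$-set not contained in the image, it pads the records and the contexts with uniform bits taken from $R$. It then runs $\mathcal P'$. Deleted records stay deleted. This preserves storage and privacy, so (P2) and (P3) hold. Faithfulness was used only for (P1), which we now verify.

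Fix a codeword law as in (P1). Generate $n'$ records, an ordering, i.i.d. codewords and contexts as in Section 6.3. Condition on all of these, and let $\mathcal D$ be uniform on the $n'$ records. Any $m$ distinct records give a model that predicts $y$ on $x_t$, and $m$ draws are distinct with probability at least $1-\beta$. So $\mathcal P'$ answers $y$ with probability at least $3/4$. Its $n$ draws contain a repeat with probability at most $1/12$. Given no repeat, it answers $y$ with probability at least $2/3$.

Now average over the generated population, still assuming no repeat. The sampled indices form a uniform injection. Their induced ordering is uniform and their codewords are i.i.d. Every $m$-set not contained in the sample has an unseen share, so its $u$-bits are independent and uniform. This is exactly the input that $\mathcal P$ gives to $\mathcal P'$. Hence (P1) holds, and Lemma 6.4 applies. $\square$

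## 7 Conclusion

For a fixed vocabulary, large adapters, $\alpha\ge2$ and $\epsilon\ge1$, formula (1) gives the optimal worst-case query budget of faithful Rényi-private prediction. At fixed finite $\alpha$ and fixed $\epsilon$, a server that keeps a fraction $\gamma$ of PMixED's storage retains a fraction $\Theta(\gamma^2\ln(2/\gamma))$ of the optimal budget. No merging or distillation method beats secretly discarding adapters by more than a constant factor. A server that keeps $L$ times PMixED's storage gains a factor of at most $O(\ln^2(2L))$. Larger improvements must use properties of the particular learner or data.

## 8 Limitations

The hard learner is artificial, and our result does not say that ensembles trained on natural text are incompressible. Its contexts have $O(Md)$ bits. This is $O(Nd)$ for shard-level privacy, but it is exponential in $m$ in general, as is the record length. Long records are needed for any very large storage bound, since a server can always keep the raw data.

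We do not determine the budget when $d$ is much smaller than $T+m\ln N$, or when $\epsilon<1$. Our bound for approximate DP does not capture the dependence on $\delta$. The constants are too large to give useful numerical limits at PMixED's experimental scale.

Faithfulness is a weak requirement. This strengthens the lower bound, but Theorem 5.1 is not a general perplexity guarantee. For $k>N$, Algorithm 1 computes hitting numbers, and we make no claim that it is efficient.

## 9 Ethical Considerations

This work is theoretical and uses no personal data. The privacy guarantee covers only the answers. The stored adapters and the random choice of shards must be kept secret.

## A Properties of Rényi Divergence and RDP

**Theorem A.1** (Probability preservation; Mironov, 2017). If $D_\alpha(P\|Q)\le\epsilon$, then $P(\mathcal E)\le(e^\epsilon Q(\mathcal E))^{1/\theta}$ for every event $\mathcal E$.

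**Theorem A.2** (Composition; Mironov, 2017). The adaptive composition of $T$ mechanisms that are each $(\alpha,\epsilon_0)$-RDP is $(\alpha,T\epsilon_0)$-RDP.

**Theorem A.3** (Bun and Steinke, 2016). If $e^{-\epsilon_0}\le P/Q\le e^{\epsilon_0}$, then $D_\alpha(P\|Q)\le\min\{\epsilon_0,\alpha\epsilon_0^2/2\}$.

**Theorem A.4** (Quasi-convexity; van Erven and Harremoës, 2014). If $D_\alpha(P_i\|Q_i)\le\epsilon$ for all $i$, then $D_\alpha(\sum_is_iP_i\,\|\,\sum_is_iQ_i)\le\epsilon$ for all probability weights $s_i$.

## B A Note on the Privacy Theorem for PMixED

Theorem 5.1 of Flemings et al. (2024) derives RDP for the unsubsampled mixture from closeness of each model to the public model, in both directions, at one order $\alpha$. The triangle-like inequality used there needs bounds at other orders as well. The conclusion fails without them.

Fix $1<\alpha<\infty$, $N\ge2$ and $a>0$. Take the public model $p_0=\mathrm{Ber}(s)$, and let
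$$p_1=\mathrm{Ber}(as^{1/\theta}),\qquad p_2=\dots=p_N=\mathrm{Ber}(s^\theta/a).$$
As $s\to0$, the quantity $e^{(\alpha-1)D_\alpha}$ tends to $1+a^\alpha$ for $(p_1\|p_0)$, to $1+a^{\alpha-1}$ for $(p_0\|p_2)$, and to $1$ for both reversed pairs. Given any positive radius, choose $a$ and then $s$ small enough that every model lies within it. PMixED then leaves all the models unchanged. Yet
$$\exp\Big((\alpha-1)D_\alpha\Big(\frac1N\sum_{i=1}^Np_i\,\Big\|\,p_2\Big)\Big)\ge\frac{(as^{1/\theta}/N)^\alpha}{(s^\theta/a)^{\alpha-1}}=\frac{a^{2\alpha-1}}{N^\alpha s}\longrightarrow\infty,$$
and $p_2$ is the mixture after model $1$ is removed. Algorithm 1 avoids this problem by giving every token a fixed minimum weight.
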